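\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{The Sample Complexity of Fidelity Estimation for W and Dicke States with Single-Qubit Pauli Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At fixed accuracy, direct fidelity estimation with $L^1$ norm sampling uses $O(n^2)$ Pauli measurements for the $n$-qubit W state and $O(n^{2k})$ for the Dicke state with $k$ excitations. We determine how far these bounds can be improved if each qubit is still measured in the $X$, $Y$ or $Z$ basis, but the individual outcomes are kept. The dependence on $n$ disappears. For $1\le k\le n/2$, additive error $\epsilon\le 1/100$, failure probability $\delta\le 1/3$, and an arbitrary unknown state, the optimal number of copies is, up to constant factors,
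\[
\frac{\log(1/\delta)}{\epsilon^2}\,\exp\Big(\Theta\big(\min\{k,\sqrt{k\log(1/\epsilon)}\}\big)\Big).
\]
The upper bound is attained without adaptivity. The lower bound allows every basis to depend on all earlier outcomes, including those from the same copy. For the W state with $n\ge3$, we give a closed-form unbiased estimator whose variance is at most $16$ on every input. For the half-filled Dicke state at fixed $\epsilon$ and $\delta$ in the above range, Pauli measurements need $\exp(\Theta(\sqrt n))$ copies, whereas $O(n)$ suffice with general single-qubit bases.
\end{abstract}

\section{Introduction}

Direct fidelity estimation (DFE) measures how close a prepared state is to a known pure target without reconstructing it \citep{flammia2011,dasilva2011}. It writes the fidelity as an inner product of two vectors of Pauli coefficients and estimates that inner product by importance sampling. Only single-qubit Pauli measurements are needed. For stabilizer targets, the number of copies does not depend on the number of qubits $n$. The standard examples beyond stabilizer states are the W state and the Dicke states with $k$ excitations, for which the bounds are of order $n^2$ and $n^{2k}$.

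Recently, \citet{cha2025} asked which norm should be used for the sampling step in quantum-inspired algorithms and in DFE. By replacing $L^2$ sampling with $L^1$ sampling, they improved the bound for the W state asymptotically by a factor of $4$. They also showed that the replacement does not worsen the leading term for well-conditioned targets such as Dicke states. This raises the question of how much more can be gained from the same measurements.

Several other approaches bear on this question. \citet{chalee2025} use the individual qubit outcomes for W and Dicke targets, with a bound for the W state that is still quadratic in $n$. \citet{park2026} give an efficient $L^1$ sampler for Dicke states. \citet{chalee2026} express the best nonadaptive unbiased Pauli estimator as a semidefinite program of exponential size, and suggest symmetric targets as a direction for further work. For general targets, the number of copies can be made sublinear in $2^n$ \citep{acharya2026}. Random Clifford measurements remove the dependence on $n$, but they require entangling gates \citep{huang2020}. Finally, a Dicke state can be \emph{verified} with $O(n)$ Pauli tests at fixed accuracy \citep{liu2019}. Verification distinguishes the exact target from states that are far from it. Related tests yield estimates of the fidelity with a bias controlled by a mixing time \citep{huang2025,sun2025}.

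To our knowledge, all earlier guarantees for estimating these fidelities to a prescribed additive error from single-qubit Pauli measurements grow with $n$, and no superpolynomial lower bound for these targets was known. We determine the optimal cost up to a constant factor in the exponent. In informal terms, for a fixed error of at most $1/100$ and no assumption on the prepared state:
\begin{itemize}
\item \textit{The number of qubits does not matter. A constant number of copies suffices for the W state, and $e^{O(\sqrt k)}$ copies suffice for the Dicke state with $k\le n/2$ excitations. The measurements are nonadaptive.}
\item \textit{The growth in $k$ is unavoidable. For every $n\ge 2k$, any protocol based on single-qubit Pauli measurements needs $e^{\Omega(\sqrt k)}$ copies, even if it chooses the bases adaptively within each copy.}
\end{itemize}
Thus fidelity estimation for the half-filled Dicke state is superpolynomially harder than verification with the same measurements.

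Our proofs build on several earlier ideas. Biased local bases were used by \citet{hadfield2022}, and the freedom to optimize the post-processing of an overcomplete measurement by \citet{dariano2007}. We correct for qubits that were not measured in the $Z$ basis by the erasure inversion of population recovery \citep{dvir2012}, a subject that \citet{flammia2021} applied to Pauli noise estimation. Generating functions and complex analysis are standard tools in that subject \citep{polyanskiy2017,de2020}. The approximating polynomial in our upper bound follows the small-error search construction of \citet{buhrman1999} and \citet{dewolf2008}. The two new ingredients are a second-moment bound that is uniform in $n$ and a family of coherences that adaptive Pauli measurements can hardly detect.

Section~\ref{sec:background} fixes the model and reviews $L^1$ sampling. Section~\ref{sec:main} states the main result and develops its upper and lower bounds. Section~\ref{sec:general} compares Pauli bases with general single-qubit bases. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain the discussion and conclusion, and the appendices contain the proofs.

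\section{Background}
\label{sec:background}

\subsection{Nomenclature}

Logarithms are natural. For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. For a vector, $\|\cdot\|$ and $\|\cdot\|_1$ are the $L^2$ and $L^1$ norms. The Hamming weight of $x\in\{0,1\}^n$ is $|x|$. The Chebyshev polynomial of the first kind of degree $j$ is $T_j$. A monomial in square brackets extracts the coefficient of that monomial from a polynomial.

The Dicke states are
\[
\ket{D_j}:=\binom nj^{-1/2}\sum_{|x|=j}\ket{x},\qquad 0\le j\le n.
\]
Our target is $\rho:=\kb{D_k}{D_k}$ with $1\le k\le n/2$. Larger values of $k$ are handled by flipping all qubits, and $k=1$ is the W state. The unknown state $\sigma$ is an arbitrary $n$-qubit density matrix, and its fidelity with the target is $F(\sigma):=\tr(\rho\sigma)$.

\subsection{Pauli protocols}

\begin{definition}
\label{def:protocol}
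A \emph{Pauli tree} is a deterministic rule for measuring all qubits of one copy. At each step it selects an unmeasured qubit and one of the bases $X,Y,Z$, as a function of the outcomes so far. A \emph{Pauli protocol} measures $N$ copies of $\sigma$ in turn, choosing the tree for each copy as a function of a random seed and all earlier outcomes. It then outputs an estimate $\hat F$. It is \emph{nonadaptive} if the bases depend only on the seed.
\end{definition}

\begin{definition}
$N^*(n,k,\epsilon,\delta)$ is the least $N$ for which some Pauli protocol satisfies $\Pr[|\hat F-F(\sigma)|\le\epsilon]\ge1-\delta$ for every $\sigma$.
\end{definition}

We use the median-of-means bound in the following form. For $\delta\le1/3$, the mean of a real random variable with variance at most $V$ can be estimated to error $\epsilon$, with probability at least $1-\delta$, from $O((1+V/\epsilon^2)\log(1/\delta))$ independent samples.

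\subsection{DFE with $L^1$ norm sampling}

Let $\mathcal Z:=2^{-n}\sum_W|\tr(\rho W)|$, where $W$ ranges over $\{\Id,X,Y,Z\}^{\otimes n}$. The $L^1$ estimator draws $W$ with probability proportional to $|\tr(\rho W)|$, measures it, and multiplies the $\pm1$ outcome by $\mathcal Z\operatorname{sgn}\tr(\rho W)$. It is unbiased and has second moment $\mathcal Z^2$. It can be run as a Pauli protocol that keeps one parity of the outcomes from each copy.

\begin{proposition}[\citealp{cha2025}]
\label{prop:source}
For the W state with $n\ge3$, we have $(n-1)/2\le\mathcal Z\le n/2$. For any pure target whose nonzero Pauli expectation values have modulus at least $\alpha$, we have $\mathcal Z\le1/\alpha$.
\end{proposition}

For Dicke states one can take $1/\alpha=\binom nk$, which gives the bound of order $n^{2k}$.

\section{Optimizing the Pauli measurements}
\label{sec:main}

We first note that the constant in Proposition~\ref{prop:source} is asymptotically optimal for unbiased estimators that keep one parity per copy.

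\begin{observation}
\label{obs:parity}
Let $k=1$ and $n\ge3$. Suppose that each of $N$ copies yields only the $\pm1$ outcome of one adaptively chosen Pauli operator. Then every estimator that is unbiased for all $\sigma$ has variance at least $(1-4/n^2)(n-1)^2/(4N)$ for some $\sigma$.
\end{observation}

\noindent\textit{Proof.} See Appendix~\ref{app:parity}.

\medskip
Our main result describes what is gained by keeping all the outcomes.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $1\le k\le n/2$, $0<\epsilon\le1/100$ and $0<\delta\le1/3$, and put $\Lambda:=\min\{k,\sqrt{k\log(1/\epsilon)}\}$. Then
\[
c\,e^{c\Lambda}\,\frac{\log(1/\delta)}{\epsilon^2}\ \le\ N^*(n,k,\epsilon,\delta)\ \le\ C\,e^{C\Lambda}\,\frac{\log(1/\delta)}{\epsilon^2}.
\]
The upper bound is attained by a nonadaptive protocol whose bases are i.i.d.\ across qubits and copies.
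\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:main}, which combines the results of Sections~\ref{sec:dicke} and~\ref{sec:lower}.

\begin{corollary}
\label{cor:threshold}
Fix $\epsilon\le1/100$ and $\delta\le1/3$, and let $1\le k=k(n)\le n/2$. Then $N^*$ is bounded by a polynomial in $n$ if and only if $k=O(\log^2n)$. For $k=\lfloor n/2\rfloor$, we have $N^*=e^{\Theta(\sqrt n)}$.
\end{corollary}

\subsection{Biased Pauli measurements}
\label{sec:measurement}

Fix $q\in(0,1)$. Measure each qubit independently in the $X$, $Y$ or $Z$ basis with probabilities $q/2$, $q/2$ and $1-q$. Record the $Z$ outcomes $\ket0$ and $\ket1$ as $\mathsf g$ and $\mathsf e$. Record an $X$ outcome $\pm1$ as $s=\pm1$, and a $Y$ outcome $\pm1$ as $s=\pm i$. The six effects are
\[
E_{\mathsf g}=(1-q)\kb00,\qquad E_{\mathsf e}=(1-q)\kb11,\qquad E_s=\frac q4\big(\Id+s\kb10+\bar s\kb01\big).
\]
Summing over $s\in\{\pm1,\pm i\}$ gives
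\begin{equation}
\label{eq:rules}
\sum_sE_s=q\Id,\quad\sum_s\bar sE_s=q\kb10,\quad\sum_ssE_s=q\kb01,\quad\sum_ss^2E_s=\sum_s\bar s^2E_s=0.
\end{equation}
For complex variables $\zeta,z,w$, define
\[
f(\mathsf g):=1,\qquad f(\mathsf e):=\frac{\zeta-q}{1-q},\qquad f(s):=1+\frac{z\bar s+ws}{q}.
\]
By \eqref{eq:rules},
\[
\sum_of(o)E_o=\kb00+\zeta\kb11+z\kb10+w\kb01=:\Gamma.
\]
If $o_1,\dots,o_n$ are the outcomes from one copy, it follows that
\begin{equation}
\label{eq:Phi}
\Phi(\zeta,z,w):=\prod_{j=1}^nf(o_j)\qquad\text{satisfies}\qquad\E[\Phi]=\tr(\sigma\Gamma^{\otimes n}).
\end{equation}
Our estimators are linear combinations of coefficients of $\Phi$. These coefficients depend only on the six outcome counts and can be computed with $\mathrm{poly}(n)$ arithmetic operations.

\subsection{Constant variance for the W state}

\begin{proposition}
\label{prop:W}
Let $k=1$, $n\ge3$ and $q=1/3$. For one copy, let $m$ be the number of outcomes $\mathsf e$, let $h$ be the number of qubits measured in $X$ or $Y$, and let $S$ be the sum of their recorded values $s$. Then
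\begin{equation}
\label{eq:W}
\hat F_{\mathrm W}:=\frac1n\Big({-\frac12}\Big)^m\Big(9\big(|S|^2-h\big)-3m\Big)
\end{equation}
satisfies $\E[\hat F_{\mathrm W}]=F(\sigma)$ and $\E[\hat F_{\mathrm W}^2]\le16$ for every state $\sigma$.
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:W}.

\medskip
The $L^1$ estimator has second moment at least $(n-1)^2/4$. Hence \eqref{eq:W} has smaller variance on every input once $n\ge10$.

\subsection{Upper bound for Dicke states}
\label{sec:dicke}

For $0\le r\le k$, put $v_r:=\binom kr\binom{n-k}r$ and define
\[
A_r:=\frac1{v_r}\sum_{\substack{|x|=|y|=k\\|x\oplus y|=2r}}\kb xy=\frac1{v_r}[\zeta^{k-r}z^rw^r]\,\Gamma^{\otimes n}.
\]
On strings of weight $k$, this is the stochastic matrix that moves $r$ random excitations to random empty positions. In particular, $A_0$ projects onto the weight-$k$ subspace. By \eqref{eq:Phi},
\[
\hat A_r:=\frac1{v_r}[\zeta^{k-r}z^rw^r]\,\Phi
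\]
is an unbiased estimator of $\tr(\sigma A_r)$. It is real, since conjugating the coefficients of $\Phi$ exchanges $z$ and $w$. With a suitable $q$, its second moment is controlled by the number of excitations moved.

\begin{lemma}
\label{lem:moment}
Let $d$ be an integer with $1\le d\le k$, and let $q=d/(6k)$. Then $\E[\hat A_r^2]^{1/2}\le200^d$ for all $0\le r\le d$ and all states $\sigma$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:moment}.

\medskip
The target is the convex combination
\begin{equation}
\label{eq:exact}
\rho=\binom nk^{-1}\sum_{r=0}^kv_rA_r.
\end{equation}
Lemma~\ref{lem:moment} therefore gives an unbiased estimator with variance $e^{O(k)}$. If a small bias is allowed, far fewer excitations need to be moved.

\begin{lemma}
\label{lem:approx}
Let $\ell\ge1$ be an integer with $8\sqrt{k\ell}\le k$, and let $d=\lfloor8\sqrt{k\ell}\rfloor$. There are real numbers $c_0,\dots,c_d$ such that
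\[
\Big\|\rho-\sum_{r=0}^dc_rA_r\Big\|\le2e^{-\ell}\qquad\text{and}\qquad\sum_{r=0}^d|c_r|\le6^d.
\]
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:approx}.

\subsection{Lower bound for Dicke states}
\label{sec:lower}

The lower bound comes from two states that have different fidelities but almost the same statistics under every Pauli tree.

\begin{proposition}
\label{prop:pair}
Let $k\le n/2$, and let $\ell$ be a real number with $2\le\ell\le k/4$. There are $n$-qubit states $\sigma_+$ and $\sigma_-$ such that
\[
F(\sigma_+)-F(\sigma_-)\ge\tfrac18e^{-\ell/2},
\]
while for every Pauli tree their outcome distributions have total variation distance at most
\[
3\sqrt k\,e^{-\sqrt{k\ell}/8}.
\]
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:pair}.

\medskip
We describe the construction here. Put $\mu:=k/n$ and $p_j:=\binom nj\mu^j(1-\mu)^{n-j}$. For an angle $\phi$, let $\ket{u_\phi}:=\sqrt{1-\mu}\,\ket0+\sqrt\mu\,e^{i\phi}\ket1$. Then
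\begin{equation}
\label{eq:coherent}
\ket{u_\phi}^{\otimes n}=\sum_{j=0}^n\sqrt{p_j}\,e^{ij\phi}\ket{D_j},
\qquad
\ket{D_k}=\frac1{2\pi\sqrt{p_k}}\int_0^{2\pi}e^{-ik\phi}\ket{u_\phi}^{\otimes n}\,d\phi.
\end{equation}
The Dicke state is thus a superposition of product states along a circle of latitude on the Bloch sphere.

Take the coherence between two opposite arcs of this circle, placed midway between the $X$ and $Y$ directions. Dephase it by multiplying the off-diagonal entries on each qubit by $t$. A $Z$ measurement is insensitive to $t$. An $X$ or $Y$ measurement partly reveals which arc is present, and this damps the coherence. The damping keeps the outcome vector of every Pauli tree bounded on a complex disk of radius greater than $1$, so that vector is close to a polynomial of low degree in $t$. The contribution to the fidelity, in contrast, decays like $t^{\Theta(k)}$ near $t=1$ and has no comparable approximation. A signed average over $t$ exploits this difference.

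\section{Comparison with general single-qubit bases}
\label{sec:general}

The restriction to Pauli bases is essential in Theorem~\ref{thm:main}. Other local bases are known to be useful for permutation-invariant observables \citep{guhne2007,sauvage2024}. For comparison, we record an explicit bound that follows from \eqref{eq:coherent}.

\begin{observation}
\label{obs:general}
Let $1\le k\le n/2$ and $0<\epsilon,\delta<1$. With nonadaptive measurements in arbitrary single-qubit bases, $\lceil98k\log(2/\delta)/\epsilon^2\rceil$ copies suffice to estimate $F(\sigma)$ to error $\epsilon$ with probability at least $1-\delta$, for every $\sigma$.
\end{observation}

\noindent\textit{Proof.} See Appendix~\ref{app:general}.

\medskip
For the half-filled Dicke state, nonadaptive general bases therefore use $O(n)$ copies in the setting of Corollary~\ref{cor:threshold}, while adaptive Pauli bases need $e^{\Theta(\sqrt n)}$. Two earlier separations are related. \citet{wong2025} found exponential gaps between Pauli and general product measurements in the overhead of the DFE estimator. \citet{gupta2025} constructed targets that are exponentially hard to certify with nonadaptive single-qubit measurements. Our lower bound concerns a standard experimental target and covers every adaptive Pauli protocol, with arbitrary post-processing.

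\section{Discussion}
\label{sec:discussion}

The constants $c$ and $C$ given by our proofs are far apart. Theorem~\ref{thm:main} identifies the growth rate, but it does not give useful numerical bounds for small Dicke states. Proposition~\ref{prop:W}, on the other hand, improves on $L^1$ sampling from ten qubits onward. All our bounds count copies, assume ideal measurements, and allow a fresh setting for each copy.

The lower bound is a worst-case statement, and a promise on $\sigma$ can remove it. For example, suppose that $k=n/2$ and that $\sigma$ is supported on strings of weight exactly $k$. If every qubit is measured in $X$, then all outcomes equal $+1$ with probability $p_kF(\sigma)$, where $p_k=\Theta(n^{-1/2})$. Polynomially many copies then suffice. Our hard states are built from superpositions of different excitation numbers, so they do not satisfy this promise.

\section{Conclusion}
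\label{sec:conclusion}

For the W state, $L^1$ norm sampling is asymptotically optimal among unbiased estimators that keep one Pauli parity per copy. Keeping all single-qubit outcomes lowers the variance from order $n^2$ to a constant. For Dicke states at fixed small error, it lowers the worst-case number of copies from $O(n^{2k})$ to $e^{O(\sqrt k)}$, and no adaptive Pauli protocol can improve the order of this exponent. The sharp constant in the exponent and the optimal dependence on $k$ for general single-qubit bases remain open.

\appendix

\section{Proof of Observation~\ref{obs:parity}}
\label{app:parity}

\begin{proof}
For $t\in(0,1)$, the state $\sigma_t:=t\rho+(1-t)(A_0-\rho)/(n-1)$ has fidelity $t$. Writing $e_i$ for the string with a single $1$ in position $i$, we have
\[
\frac{d\sigma_t}{dt}=\frac1{n-1}\sum_{i\ne j}\kb{e_i}{e_j}.
\]
Fix a Pauli operator $W$ and put $y(t):=\tr(W\sigma_t)$. Unless $W$ flips exactly two bits, $y$ is constant. If it flips exactly two, then it connects only one unordered pair $\{e_i,e_j\}$ and $\tr(WA_0)=0$. In that case $|y'|\le2/(n-1)$ and $|y|\le2/n$. The Fisher information of one outcome is therefore at most
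\[
\frac{4/(n-1)^2}{1-4/n^2}.
\]
By the chain rule, $N$ adaptively chosen measurements have at most $N$ times this information. The Cram\'er--Rao inequality at $t=1/2$ gives the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:W}}
\label{app:W}

\begin{proof}
Let $s_j$ be the recorded value of qubit $j$ if it was measured in $X$ or $Y$, and let $s_j=0$ otherwise. Then $|S|^2-h=\sum_{i\ne j}s_i\bar s_j$. For $q=1/3$,
\[
[\zeta]\Phi=-3m\big({-\tfrac12}\big)^m,\qquad
U:=[zw]\Phi=9\big({-\tfrac12}\big)^m\sum_{i\ne j}s_i\bar s_j.
\]
Hence $n\hat F_{\mathrm W}=[\zeta]\Phi+U$. Since $n\rho=[\zeta]\Gamma^{\otimes n}+[zw]\Gamma^{\otimes n}$, unbiasedness follows from \eqref{eq:Phi}.

To bound the second moment, expand
\[
U^2=81\cdot4^{-m}\sum_{i\ne j}\sum_{i'\ne j'}s_i\bar s_js_{i'}\bar s_{j'}.
\]
Each term is a product of functions of single-qubit outcomes, so its expectation is that of a product operator. A qubit outside $\{i,j,i',j'\}$ contributes
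\[
B:=E_{\mathsf g}+\tfrac14E_{\mathsf e}+\sum_sE_s=\kb00+\tfrac12\kb11.
\]
The other factors are given by \eqref{eq:rules}. Terms with $i=i'$ or $j=j'$ vanish. We group the rest according to whether two, one or none of the equalities $i=j'$ and $j=i'$ hold. This gives $\E[U^2]=\tr(\sigma K)$, where
\[
K=9\sum_{i,j}B^{(ij)}+6\sum_{i,j,l}\mathsf a_i^\dagger\mathsf a_jB^{(ijl)}+\sum_{i,i',j,j'}\mathsf a_i^\dagger\mathsf a_{i'}^\dagger\mathsf a_j\mathsf a_{j'}B^{(ii'jj')}.
\]
Here $\mathsf a=\kb01$, the sums run over ordered tuples of distinct indices, and $B^{(\cdots)}$ applies $B$ to every qubit that is not listed.

The matrix $K$ is real and symmetric with nonnegative entries, so $\|K\|$ is at most its largest column sum. Consider a column $x$ of weight $b$. Since $\sum_i2^{x_i}=n+b$, its sum is at most
\[
2^{-b}\big(9(n+b)^2+12b(n-b)(n+b)+4b^2(n-b)^2\big)=2^{-b}\big(3(n+b)+2b(n-b)\big)^2.
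\]
For $b=0$, this equals $9n^2$. For $b\ge2$, it is at most $2^{-b}(3+2b)^2n^2\le\frac{49}4n^2$. For $b=1$, the exact column sum is
\[
\tfrac92(n-1)(n+2)+6(n-1)(n-2)\le\tfrac{21}2n^2.
\]
Thus $\E[U^2]^{1/2}\le7n/2$. We also have $|[\zeta]\Phi|=3m2^{-m}\le3/2$. Minkowski's inequality gives
\[
\E[\hat F_{\mathrm W}^2]^{1/2}\le\frac72+\frac3{2n}\le4.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:moment}}
\label{app:moment}

\begin{proof}
For fixed $\zeta,z,w$, we have $\E[|\Phi|^2]=\tr(\sigma M^{\otimes n})\le\|M\|^n$, where $M:=\sum_o|f(o)|^2E_o$ is positive semidefinite. By \eqref{eq:rules},
\[
M=\frac{|z|^2+|w|^2}q\,\Id+
\begin{pmatrix}1&\bar z+w\\ z+\bar w&q+|\zeta-q|^2/(1-q)\end{pmatrix}.
\]
Restrict the variables to the torus
\[
|\zeta|=1-3q,\qquad|z|=|w|=a,\qquad\text{where }a^2:=\frac{d^2}{18kn}.
\]
There $|\zeta-q|\le1-2q$, so the lower right entry of the second matrix is at most $q+(1-2q)=1-q$. For a unit vector $y=(y_0,y_1)$, we obtain
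\[
y^\dagger My\le\frac{2a^2}q+1+4a|y_1|-q|y_1|^2\le1+\frac{6a^2}q=1+\frac{2d}n.
\]
Hence $\E[|\Phi|^2]^{1/2}\le e^d$ at every point of the torus.

By Cauchy's formula, $v_r\hat A_r$ is the average of $\Phi\,\zeta^{-(k-r)}z^{-r}w^{-r}$ over the torus. Minkowski's inequality gives
\[
\E[\hat A_r^2]^{1/2}\le\frac{e^d}{(1-3q)^{k-r}\,v_ra^{2r}}.
\]
Since $1-x/2\ge2^{-x}$ on $[0,1]$, we have $(1-3q)^{k-r}\ge(1-d/(2k))^k\ge2^{-d}$. For $1\le r\le d$, the inequality $n-k\ge n/2$ gives
\[
v_ra^{2r}\ge\Big(\frac kr\cdot\frac n{2r}\cdot\frac{d^2}{18kn}\Big)^r\ge36^{-d},
\]
and for $r=0$ we have $v_ra^{2r}=1$. Therefore $\E[\hat A_r^2]^{1/2}\le(72e)^d\le200^d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}

We use the spectrum of the Johnson graph \citep[Section 9.1]{brouwer1989}. On the weight-$k$ subspace, its adjacency matrix $k(n-k)A_1$ has eigenvalues $(k-j)(n-k-j)-j$ for $0\le j\le k$. The eigenspace for $j=0$ is spanned by $\ket{D_k}$.

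\begin{proof}
All operators in the statement vanish on the orthogonal complement of the weight-$k$ subspace, so we work on that subspace. The stochastic matrix
\[
G:=\frac{A_0+(n-k)A_1}{n-k+1}
\]
has eigenvalues
\[
\lambda_j=\Big(1-\frac jk\Big)\Big(1-\frac j{n-k+1}\Big)\in\Big[0,1-\frac jk\Big],\qquad0\le j\le k.
\]
We construct a polynomial that equals $1$ at $\lambda_0=1$ and is small at the other eigenvalues. Note that $\ell\le k$.

For $1\le j<\ell$, put
\[
d_j:=\big\lceil2\sqrt{k/j}\big\rceil,\qquad
\alpha_j:=\frac{1-\cos(\pi/(2d_j))}{1-\lambda_j},\qquad
P_j(\lambda):=T_{d_j}\big(1-\alpha_j(1-\lambda)\big).
\]
We have $0<\alpha_j\le\pi^2k/(8d_j^2j)<1$. Hence $|P_j|\le1$ on $[0,1]$, and $P_j(1)=1$, $P_j(\lambda_j)=0$. Next, put
\[
d_*:=\big\lceil\sqrt{k\ell}\big\rceil,\qquad
P_*(\lambda):=\frac{T_{d_*}((1+\ell/k)\lambda)}{T_{d_*}(1+\ell/k)}.
\]
Since $1+x\ge\cosh\sqrt x$ on $[0,1]$, the denominator is at least $\cosh(d_*\sqrt{\ell/k})\ge e^\ell/2$. Thus $P_*(1)=1$ and $|P_*(\lambda_j)|\le2e^{-\ell}$ for $j\ge\ell$.

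The product $P:=P_*\prod_{1\le j<\ell}P_j$ therefore satisfies $\|P(G)-\rho\|\le2e^{-\ell}$. Its degree is at most
\[
2\sqrt{k\ell}+\sum_{1\le j<\ell}3\sqrt{k/j}\le8\sqrt{k\ell},
\]
and so at most $d$.

Let $\|P\|_{\mathrm c}$ denote the sum of the absolute values of the monomial coefficients of $P$. This norm is submultiplicative, and the Chebyshev recurrence gives $\|T_j\|_{\mathrm c}\le3^j$. Each affine function substituted above has norm at most $2$, and the denominator of $P_*$ is at least $1$. Hence $\|P\|_{\mathrm c}\le6^d$.

Finally, $G^j$ is stochastic, commutes with permutations of the qubits, and moves at most $j$ excitations. For $j\le d$ it is therefore a convex combination of $A_0,\dots,A_j$. Substituting these combinations into $P(G)$ gives $P(G)=\sum_{r\le d}c_rA_r$ with $\sum_r|c_r|\le\|P\|_{\mathrm c}\le6^d$.
\end{proof}

\section{Proof of Proposition~\ref{prop:pair}}
\label{app:pair}

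The binomial distribution $(p_j)$ has mean $k$, mode $k$ and variance at most $k$. By Chebyshev's inequality, the integers $j$ with $|j-k|<2\sqrt k$ carry mass at least $3/4$. There are at most $5\sqrt k$ of them, so for all $1\le k\le n/2$,
\begin{equation}
\label{eq:mode}
p_k=\max_jp_j\ge\frac1{7\sqrt k}.
\end{equation}

For $t\in\mathbb C$, define the single-qubit map
\[
\mathcal N_t(A):=\frac{1+t}2A+\frac{1-t}2ZAZ.
\]
Then $\mathcal N_t^{\otimes n}(\kb xy)=t^{|x\oplus y|}\kb xy$. For $t\in[-1,1]$, the map $\mathcal N_t^{\otimes n}$ is a mixture of unitary conjugations and does not increase the trace norm.

Each leaf $\omega$ of a Pauli tree has an effect $\Pi_\omega$, which is a tensor product of single-qubit Pauli eigenprojectors. For any $n$-qubit operator $A$, write $\mathcal M(A):=(\tr(\Pi_\omega A))_\omega$. Define the two arcs
\[
J_1:=\Big[\frac{3\pi}4-\frac\pi{12},\ \frac{3\pi}4+\frac\pi{12}\Big],\qquad
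J_2:=\Big[-\frac\pi4-\frac\pi{12},\ -\frac\pi4+\frac\pi{12}\Big].
\]
The proof rests on two lemmas.

\begin{lemma}
\label{lem:disk}
Let $\phi\in J_1$, $\theta\in J_2$, and $t\in\mathbb C$ with $|t|\le2/\sqrt3$. Put $R:=\mathcal N_t(\kb{u_\phi}{u_\theta})$. Then $\|\mathcal M(R^{\otimes n})\|_1\le1$ for every Pauli tree.
\end{lemma}

\begin{proof}
The entry of $\mathcal M(R^{\otimes n})$ at a leaf is the product of the numbers $\tr(R(\Id\pm W)/2)$ along its path, where $W$ is the basis used at each step. By induction from the leaves to the root, it suffices to show that
\begin{equation}
\label{eq:local}
\tfrac12|\tr R+\tr(WR)|+\tfrac12|\tr R-\tr(WR)|\le1\qquad\text{for }W\in\{X,Y,Z\}.
\end{equation}
With $\nu:=\mu(1-\mu)$, we have
\[
R=\begin{pmatrix}1-\mu&t\sqrt\nu\,e^{-i\theta}\\t\sqrt\nu\,e^{i\phi}&\mu e^{i(\phi-\theta)}\end{pmatrix}.
\]
For $W=Z$, the left side of \eqref{eq:local} equals $(1-\mu)+\mu=1$.

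For the other two bases, write $(\phi+\theta)/2=\pi/4+\alpha$ and $(\phi-\theta)/2=\pi/2+\beta$. The choice of arcs gives $|\alpha|+|\beta|\le\pi/12$. A direct calculation shows that
\[
|\tr R|^2=1-4\nu\cos^2\beta,
\]
\[
|\tr(XR)|^2=4\nu|t|^2\cos^2\Big(\frac\pi4+\alpha\Big),\qquad
|\tr(YR)|^2=4\nu|t|^2\sin^2\Big(\frac\pi4+\alpha\Big).
\]
Both $\cos(\pi/4+\alpha)$ and $\sin(\pi/4+\alpha)$ are positive and at most
\[
\cos\Big(\frac\pi4-|\alpha|\Big)\le\cos\Big(\frac\pi6+|\beta|\Big)\le\frac{\sqrt3}2\cos\beta.
\]
Hence $|\tr R|^2+|\tr(WR)|^2\le1$ for $W\in\{X,Y\}$. By the Cauchy--Schwarz inequality and the parallelogram law, the left side of \eqref{eq:local} is at most the square root of this sum.
\end{proof}

Define $g(t):=\E[t^{|x\oplus y|}]$, where $x$ and $y$ are independent uniform strings of weight $k$.

\begin{lemma}
\label{lem:dual}
Let $2\le\ell\le k/4$ and $d:=\lfloor\sqrt{k\ell}/4\rfloor$. There is a real signed measure $\kappa$ on $[-1,1]$ with $\int d|\kappa|=1$ that annihilates all polynomials of degree at most $d$ and satisfies $\int g\,d\kappa\ge\frac34e^{-\ell/2}$.
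\end{lemma}

\begin{proof}
Given $x$, the number $|x\oplus y|/2$ counts the successes in $k$ draws without replacement from a population with success fraction $1-\mu\ge1/2$. The expectation of a continuous convex function of this count is at most its value for draws with replacement \citep[Theorem 4]{hoeffding1963}. Hence, for $t\in[-1,1]$,
\[
0\le g(t)\le\big(\mu+(1-\mu)t^2\big)^k\le e^{-k(1-t^2)/2},
\]
where the case $t=0$ follows by continuity. Put $t_0:=\sqrt{1-2\ell/k}\ge1/\sqrt2$. Then $|g|\le e^{-\ell}$ on $[-t_0,t_0]$, while $g(1)=1$.

Let $P$ be a best uniform approximation to $g$ on $[-1,1]$ of degree at most $d$, and let $\eta$ be its error. The extremal property of Chebyshev polynomials states that $|P(1)|\le T_d(1/t_0)\max_{[-t_0,t_0]}|P|$. Write $1/t_0=\cosh\xi$ with $\xi>0$. Then
\[
\xi\le\sinh\xi=\frac{\sqrt{2\ell/k}}{t_0}\le2\sqrt{\ell/k},
\]
so $T_d(1/t_0)=\cosh(d\xi)\le\cosh(\ell/2)$. It follows that $1-\eta\le(\eta+e^{-\ell})\cosh(\ell/2)$, and therefore
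\[
\eta\ge\frac{1-e^{-\ell}\cosh(\ell/2)}{1+\cosh(\ell/2)}\ge\frac34e^{-\ell/2}.
\]
In the last step, $\ell\ge2$ ensures that the numerator is at least $3/4$ and the denominator is at most $e^{\ell/2}$.

By the Hahn--Banach theorem, some functional of norm $1$ on the real space $C[-1,1]$ vanishes on the polynomials of degree at most $d$ and takes the value $\eta$ at $g$. The Riesz representation theorem provides $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
For $b\in\{1,2\}$, define
\[
\ket{\psi_b}:=\frac1{|J_b|}\int_{J_b}e^{-ik\phi}\ket{u_\phi}^{\otimes n}\,d\phi,
\]
where $|J_b|=\pi/6$. By \eqref{eq:coherent}, the weight-$k$ component of $\ket{\psi_b}$ is $\sqrt{p_k}\,\ket{D_k}$. By \eqref{eq:mode} and Parseval's identity,
\[
\|\psi_b\|^2\le p_k\sum_{j\in\mathbb Z}\Big|\frac1{|J_b|}\int_{J_b}e^{ij\phi}\,d\phi\Big|^2=\frac{2\pi p_k}{|J_b|}=12p_k.
\]
Consider the operator-valued polynomial
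\[
H(t):=\frac1{12p_k}\,\mathcal N_t^{\otimes n}\big(\kb{\psi_1}{\psi_2}\big).
\]
Its trace does not depend on $t$, and $\|H(t)\|_{\mathrm{tr}}\le1$ for $t\in[-1,1]$. Since $\mathcal N_t^{\otimes n}$ acts entrywise, only the weight-$k$ components contribute to $\tr(\rho H(t))$, which equals $g(t)/12$.

Take $d$ and $\kappa$ from Lemma~\ref{lem:dual}, and set
\[
\Delta:=\frac12\int\big(H(t)+H(t)^\dagger\big)\,d\kappa(t).
\]
Then $\Delta$ is Hermitian, and
\begin{equation}
\label{eq:Delta}
\tr\Delta=0,\qquad\|\Delta\|_{\mathrm{tr}}\le1,\qquad\tr(\rho\Delta)\ge\tfrac1{16}e^{-\ell/2}.
\end{equation}

Fix a Pauli tree. The operator $12p_kH(t)$ is an average of the operators $R^{\otimes n}$ of Lemma~\ref{lem:disk}, each multiplied by a phase. That lemma and \eqref{eq:mode} give
\[
\|\mathcal M(H(t))\|_1\le\tfrac7{12}\sqrt k\qquad\text{for }|t|\le2/\sqrt3.
\]
Expand $\mathcal M(H(t))=\sum_jh_jT_j(t)$ with vector coefficients $h_j$. Substitute $t=(z+z^{-1})/2$, so that $T_j(t)=(z^j+z^{-j})/2$. On the circle $|z|=\sqrt3$ we have $|t|\le2/\sqrt3$. Cauchy's estimate for the coefficient of $z^j$ therefore yields
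\[
\|h_j\|_1\le\tfrac76\sqrt k\;3^{-j/2}\qquad\text{for }j\ge1.
\]
The integral $\int T_j\,d\kappa$ vanishes for $j\le d$ and has modulus at most $1$ for every $j$. Moreover, $\mathcal M(\Delta)$ is the real part of $\int\mathcal M(H(t))\,d\kappa(t)$. Using $d+1\ge\sqrt{k\ell}/4$, we conclude that
\begin{equation}
\label{eq:hidden}
\|\mathcal M(\Delta)\|_1\le\tfrac76\sqrt k\sum_{j>d}3^{-j/2}\le3\sqrt k\;3^{-(d+1)/2}\le3\sqrt k\,e^{-\sqrt{k\ell}/8}.
\end{equation}

Write $\Delta=\Delta_+-\Delta_-$ for its positive and negative parts. By \eqref{eq:Delta}, they have the same trace, which is at most $1/2$. Hence
\[
\sigma_\pm:=2\Delta_\pm+(1-2\tr\Delta_+)\,2^{-n}\Id
\]
are states, and $\sigma_+-\sigma_-=2\Delta$. They do not depend on the tree. The fidelity gap follows from \eqref{eq:Delta}. The total variation distance equals $\|\mathcal M(\Delta)\|_1$, which is bounded in \eqref{eq:hidden}.
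\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The lower bound uses a standard two-point argument, in the following form.

\begin{lemma}
\label{lem:twopoint}
Suppose that $F(\sigma_+)-F(\sigma_-)=\gamma\ge4\epsilon$, and that the outcome distributions of $\sigma_\pm$ have total variation distance at most $\tau>0$ for every Pauli tree. Then, for $\delta\le1/3$,
\[
N^*(n,k,\epsilon,\delta)\ge\frac{\gamma^2}{720\,\tau}\cdot\frac{\log(1/\delta)}{\epsilon^2}.
\]
\end{lemma}

\begin{proof}
Put $\eta:=3\epsilon/\gamma\le3/4$ and $\sigma'_\pm:=\frac{1\pm\eta}2\sigma_++\frac{1\mp\eta}2\sigma_-$. These states have fidelities that differ by $3\epsilon$. A valid protocol therefore distinguishes them with both error probabilities at most $\delta$.

Fix a tree, and let $P_\pm$ and $Q_\pm$ be the outcome distributions of $\sigma_\pm$ and $\sigma'_\pm$. Pointwise, we have
\[
Q_+-Q_-=\eta(P_+-P_-),\qquad Q_-\ge\tfrac18(P_++P_-)\ge\tfrac18|P_+-P_-|.
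\]
Omitting the outcomes where both $P_+$ and $P_-$ vanish, we obtain
\[
\mathrm{KL}(Q_+\|Q_-)\le\sum_\omega\frac{(Q_+(\omega)-Q_-(\omega))^2}{Q_-(\omega)}\le16\eta^2\tau=\frac{144\,\epsilon^2\tau}{\gamma^2}.
\]
Conditional on the seed and the earlier copies, a protocol applies a fixed tree to a fresh copy. By the chain rule, the divergence between the two full transcripts is at most $144N\epsilon^2\tau/\gamma^2$. By data processing, it is at least
\[
(1-2\delta)\log\frac{1-\delta}\delta\ge\frac15\log\frac1\delta.
\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Put $\ell:=\lceil\log(4/\epsilon)\rceil\le2\log(1/\epsilon)$. If $8\sqrt{k\ell}\le k$, take $d$ and $c_0,\dots,c_d$ from Lemma~\ref{lem:approx}. Otherwise, take $d=k$ and the coefficients in \eqref{eq:exact}. In both cases,
\[
1\le d\le\min\{k,12\Lambda\},\qquad\sum_r|c_r|\le6^d,\qquad\Big\|\rho-\sum_rc_rA_r\Big\|\le\frac\epsilon2.
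\]
Use the measurement of Section~\ref{sec:measurement} with $q=d/(6k)$. The estimator $\sum_rc_r\hat A_r$ has bias at most $\epsilon/2$. By Lemma~\ref{lem:moment} and Minkowski's inequality, its second moment is at most $1200^{2d}$. Median-of-means estimates its expectation to error $\epsilon/2$ from $O(1200^{2d}\epsilon^{-2}\log(1/\delta))$ copies. This proves the upper bound.

\emph{Lower bound.} If $k<512$, then $\Lambda<512$. In this case it suffices to apply Lemma~\ref{lem:twopoint} to $\rho$ and an orthogonal state, with $\gamma=\tau=1$.

Now let $k\ge512$, and put
\[
\ell:=\min\Big\{\frac49\log\frac1\epsilon,\ \frac k{256}\Big\}.
\]
Since $\epsilon\le1/100$, we have $2\le\ell\le k/4$. Proposition~\ref{prop:pair} supplies two states with $\tau=3\sqrt k\,e^{-\sqrt{k\ell}/8}$ and
\[
\gamma\ge\tfrac18e^{-\ell/2}\ge\tfrac18\epsilon^{2/9}\ge4\epsilon,
\]
where the last step uses $100^{7/9}>32$. The choice of $\ell$ gives $\ell\le\sqrt{k\ell}/16$ and $\sqrt{k\ell}\ge\Lambda/16$. We also have $\sqrt k\le\Lambda\le512\,e^{\Lambda/512}$. Therefore
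\[
\frac{\gamma^2}\tau\ge\frac{e^{\sqrt{k\ell}/8-\ell}}{192\sqrt k}\ge\frac{e^{\Lambda/256}}{192\,\Lambda}\ge\frac{e^{\Lambda/512}}{192\cdot512}.
\]
Lemma~\ref{lem:twopoint} completes the proof.
\end{proof}

\section{Proof of Observation~\ref{obs:general}}
\label{app:general}

\begin{proof}
Let $\phi$ and $\theta$ be independent and uniform on $[0,2\pi)$. By \eqref{eq:coherent},
\[
\rho=\frac1{p_k}\,\E_{\phi,\theta}\Big[e^{-ik(\phi-\theta)}\big(\kb{u_\phi}{u_\theta}\big)^{\otimes n}\Big].
\]
Let $\ket{u_\phi^\perp}:=\sqrt\mu\,\ket0-\sqrt{1-\mu}\,e^{i\phi}\ket1$. The two operators
\[
U_\pm:=\kb{u_\phi}{u_\theta}\pm\kb{u_\phi^\perp}{u_\theta^\perp}
\]
are unitary, and their average is $\kb{u_\phi}{u_\theta}$.

For each copy, draw $\phi$ and $\theta$. For each qubit, independently choose $U_+$ or $U_-$ with equal probability, measure in its eigenbasis, and record the eigenvalue. Multiply the $n$ eigenvalues together with $e^{-ik(\phi-\theta)}/p_k$, and take the real part. The result has expectation $F(\sigma)$. By \eqref{eq:mode}, its modulus is at most $7\sqrt k$. Hoeffding's inequality then bounds the failure probability of the mean of $N$ copies by $2\exp(-N\epsilon^2/(98k))$.
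\end{proof}

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2026)]{acharya2026}
Acharya, J., Dharmavarapu, A., Liu, Y., \& Yu, N. (2026). Sublinear copies suffice for fidelity estimation with Pauli measurements. arXiv:2609.35547.

\bibitem[Brouwer et~al.(1989)]{brouwer1989}
Brouwer, A.~E., Cohen, A.~M., \& Neumaier, A. (1989). \emph{Distance-Regular Graphs}. Springer.

\bibitem[Buhrman et~al.(1999)]{buhrman1999}
Buhrman, H., Cleve, R., de~Wolf, R., \& Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. \emph{Proceedings of the 40th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Cha et~al.(2025)]{cha2025}
Cha, H., Jeong, S., \& Lee, J. (2025). Toward optimizing the expected performance of sampling-based quantum-inspired algorithms. arXiv:2501.05184.

\bibitem[Cha and Lee(2025)]{chalee2025}
Cha, H., \& Lee, J. (2025). Efficient sampling for Pauli-measurement-based shadow tomography in direct fidelity estimation. \emph{Physical Review A}, 112, 032427.

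\bibitem[Cha and Lee(2026)]{chalee2026}
Cha, H., \& Lee, J. (2026). Spectral minimax direct fidelity estimation for generic target states. arXiv:2605.01438.

\bibitem[da~Silva et~al.(2011)]{dasilva2011}
da~Silva, M.~P., Landon-Cardinal, O., \& Poulin, D. (2011). Practical characterization of quantum devices without tomography. \emph{Physical Review Letters}, 107, 210404.

\bibitem[D'Ariano and Perinotti(2007)]{dariano2007}
D'Ariano, G.~M., \& Perinotti, P. (2007). Optimal data processing for quantum measurements. \emph{Physical Review Letters}, 98, 020403.

\bibitem[De et~al.(2020)]{de2020}
De, A., O'Donnell, R., \& Servedio, R.~A. (2020). Sharp bounds for population recovery. \emph{Theory of Computing}, 16.

\bibitem[de~Wolf(2008)]{dewolf2008}
de~Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. \emph{Quantum Information and Computation}, 8, 943--950.

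\bibitem[Dvir et~al.(2012)]{dvir2012}
Dvir, Z., Rao, A., Wigderson, A., \& Yehudayoff, A. (2012). Restriction access. \emph{Proceedings of the 3rd Innovations in Theoretical Computer Science Conference}.

\bibitem[Flammia and Liu(2011)]{flammia2011}
Flammia, S.~T., \& Liu, Y.-K. (2011). Direct fidelity estimation from few Pauli measurements. \emph{Physical Review Letters}, 106, 230501.

\bibitem[Flammia and O'Donnell(2021)]{flammia2021}
Flammia, S.~T., \& O'Donnell, R. (2021). Pauli error estimation via population recovery. \emph{Quantum}, 5, 549.

\bibitem[G\"uhne et~al.(2007)]{guhne2007}
G\"uhne, O., Lu, C.-Y., Gao, W.-B., \& Pan, J.-W. (2007). Toolbox for entanglement detection and fidelity estimation. \emph{Physical Review A}, 76, 030305.

\bibitem[Gupta et~al.(2025)]{gupta2025}
Gupta, M., He, W., \& O'Donnell, R. (2025). Few single-qubit measurements suffice to certify any quantum state. arXiv:2506.11355.

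\bibitem[Hadfield et~al.(2022)]{hadfield2022}
Hadfield, C., Bravyi, S., Raymond, R., \& Mezzacapo, A. (2022). Measurements of quantum Hamiltonians with locally-biased classical shadows. \emph{Communications in Mathematical Physics}, 391, 951--967.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Huang et~al.(2020)]{huang2020}
Huang, H.-Y., Kueng, R., \& Preskill, J. (2020). Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 1050--1057.

\bibitem[Huang et~al.(2025)]{huang2025}
Huang, H.-Y., Preskill, J., \& Soleimanifar, M. (2025). Certifying almost all quantum states with few single-qubit measurements. \emph{Nature Physics}, 21, 1834--1841.

\bibitem[Liu et~al.(2019)]{liu2019}
Liu, Y.-C., Yu, X.-D., Shang, J., Zhu, H., \& Zhang, X. (2019). Efficient verification of Dicke states. \emph{Physical Review Applied}, 12, 044020.

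\bibitem[Park et~al.(2026)]{park2026}
Park, G., Chang, J., Kim, Y., Teo, Y.~S., \& Jeong, H. (2026). Sample- and hardware-efficient fidelity estimation by stripping phase-dominated magic. arXiv:2602.09710.

\bibitem[Polyanskiy et~al.(2017)]{polyanskiy2017}
Polyanskiy, Y., Suresh, A.~T., \& Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of the 30th Conference on Learning Theory}.

\bibitem[Sauvage and Larocca(2024)]{sauvage2024}
Sauvage, F., \& Larocca, M. (2024). Classical shadows with symmetries. arXiv:2408.05279.

\bibitem[Sun et~al.(2025)]{sun2025}
Sun, M., Waite, G., Bremner, M., \& Ferrie, C. (2025). Efficient fidelity estimation with few local Pauli measurements. arXiv:2510.08155.

\bibitem[Wong et~al.(2025)]{wong2025}
Wong, Y., Yuan, M., He, K., Chakram, S., Seif, A., Schuster, D.~I., \& Jiang, L. (2025). Efficient quantum tomography of a polynomial subspace. arXiv:2503.00255.

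\end{thebibliography}

\end{document}
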